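\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Condition}[Theor]{Condition}
\theoremstyle{definition}
\newtheorem{Remark}[Theor]{Remark}
\newenvironment{Proof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}_\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
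\newcommand{\RRR}{\mathscr{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Om}{\Omega}
\newcommand{\am}{\mathsf{a}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Data assimilation with an unknown non-linearity:\\ a critical dimension for the Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-14mm}

\begin{abstract}
We study the recovery of the states of a reaction-diffusion equation on $\T^d$ from $N$ noisy point evaluations when neither the initial condition nor the reaction term is known. If the reaction term is known, states at positive times can be estimated at rate $1/\sqrt N$. We show that the dimension decides whether this rate survives. For $s$-H\"older reaction terms and generic trajectories, the local minimax rate for a smooth linear functional of a state in the observation window is $N^{-(2s+3)/(4s+7)}$ if $d=1$, $\sqrt{\log N/N}$ if $d=2$, and $1/\sqrt N$ if $d\ge3$. For $d=2$ we compute the exact asymptotic risk at interior times, which is carried by the critical points of the state. We also determine the rates for forecasts when $d\le 3$. A single estimator attains all these rates, and it attains the inverse Fisher information bound whenever that bound is finite.
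\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Information geometry when the equation is unknown}

Let $(X_i,Y_i)_{i=1}^N$ be independent observations of the form
\begin{equation}\label{model}
Y_i=u_\vt(X_i)+\ve_i,\qquad i=1,\ldots,N,
\end{equation}
where $\vt=(\theta,f)$ and $u_\vt$ solves the scalar reaction-diffusion equation
\[
\partial_tu_\vt-\Delta u_\vt=f(u_\vt)\quad\text{on }(0,\infty)\times\Om,\qquad u_\vt(0,\cdot)=\theta,
\]
on the torus $\Om=\T^d$. The $X_i$ take values in $\XX=[0,T]\times\Om$ and have a known density $\lambda$, bounded away from zero and infinity. The errors are independent of the design and have a known density $q_\ve$ with $\sqrt{q_\ve}\in H^1(\R)$. We write $\ell=-q_\ve'/q_\ve$ for their score and $\II=\E\,\ell(\ve_1)^2\in(0,\infty)$ for their Fisher information. Given $\tau>0$ and $\psi\in L^2(\Om)\setminus\{0\}$, the goal is to estimate
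\[
F(\vt)\equiv\int_\Om\psi(x)\,u_\vt(\tau,x)\,dx .
\]
In data assimilation the cases $\tau<T$, $\tau=T$ and $\tau>T$ are called smoothing, filtering and forecasting.\smallskip

When $f$ is known, \citet{Nickl24} proved that posterior means recover the states at positive times at rate $1/\sqrt N$, although $\theta$ is infinite-dimensional. \citet{KN25} obtained the same conclusion for the Navier-Stokes equations. \citet{Konen26}, which is our starting point, showed that the information operator of a regression model with injective linearization is an isometry from the completion of the tangent space in the LAN norm onto its dual. He identified both spaces in these two examples and deduced that the Bayesian methods are efficient. By his Section~5, as by \citet{vdV91}, the information bound for $F$ is finite exactly when the derivative of $F$ belongs to that dual space. These are lower bounds. They do not say whether a finite bound can be attained, nor what the risk is when the bound is infinite.

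In applications the non-linearity is seldom known exactly, and one wants to know whether efficient data assimilation depends on knowing it. \citet{CN26} compute the linearization of $f\mapsto u_\vt$ and sketch an approach to its injectivity. Non-parametric estimation of $f$ itself has been studied for equations driven by noise (\citet{HT23}, \citet{G23}, \citet{AG25}), and \citet{MMV26} prove a semi-parametric Bernstein-von Mises theorem in a related parabolic problem. In the elliptic Darcy problem, \citet{NP23} found smooth functionals with vanishing information, and \citet{LCH26} determined minimax rates for such functionals. We are not aware of earlier results on the information, or on optimal rates, for the states in \eqref{model} when $f$ is unknown.

\subsection{Main contributions}

Fix $R>0$ and a non-integer $s>4+d/2$. Let $\VV=C^{s+2}(\Om)\times C^s(\R)$, with the sum $\|\cdot\|_s$ of the two H\"older norms, and let $\Theta=\{\vt\in\VV:\|\vt\|_s<R\}$. We fix $\vt_0=(\theta_0,f_0)\in\Theta$ and write $u=u_{\vt_0}$ and $\overline\XX=[0,T\vee\tau]\times\Om$. The norms of $L^2(\XX,\lambda)$ and $L^\infty(\XX)$ are $\|\cdot\|_\lambda$ and $\|\cdot\|_\infty$. Unless stated otherwise, implicit constants may depend on $\vt_0$, $\psi$, $\tau$ and the model.

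The linearization of $\vt\mapsto u_\vt$ at $\vt_0$ in a direction $v=(v_0,g)\in\VV$ is the solution $U=\I[v]$ of
\[
LU\equiv\partial_tU-\Delta U-f_0'(u)U=g(u),\qquad U(0,\cdot)=v_0,
\]
and that of $F$ is $\dot F[v]=\int_\Om\psi\,U(\tau,\cdot)$. Define
\begin{equation}\label{defV}
V_N\equiv\sup_{v\in\VV\setminus\{0\}}\frac{\dot F[v]^2}{\|\I[v]\|_\lambda^2+N^{-1}\|v\|_s^2},\qquad V_\infty\equiv\lim_{N\to\infty}V_N\in(0,\infty].
\end{equation}
Then $V_\infty/\II$ is the squared dual LAN norm of $\dot F$, that is, the information bound of \citet{Konen26}. For $c>0$, put $\Theta_N(c)=\{\vt\in\Theta:\|u_\vt-u\|_\lambda\le c/\sqrt N\}$ and
\[
\RRR_N(\tilde F,c)\equiv\sup_{\vt\in\Theta_N(c)}E^N_\vt\big(\tilde F-F(\vt)\big)^2,\qquad\RRR_N(c)\equiv\inf_{\tilde F}\RRR_N(\tilde F,c),
\]
where the infimum is over all estimators. The law of the data does not depend on $f_0$ outside $u(\XX)$, so we ask that a forecast does not leave this interval.

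\begin{Condition}\label{CondRange}
The function $u$ is not constant on $\XX$, and $u(\overline\XX)=u(\XX)$.
\end{Condition}

\begin{Theor}\label{ThmAttain}
There is an estimator $\hat F_N$, not depending on $\vt_0$ or $c$, such that the following holds as $N\to\infty$, for every $\vt_0\in\Theta$ satisfying Condition~\ref{CondRange} and every $c>0$.
\begin{itemize}
\item[(i)] We have $\RRR_N(c)\asymp\RRR_N(\hat F_N,c)\asymp V_N/N$.
\item[(ii)] Suppose that $V_{2N}/V_N\to1$, as is the case if $V_\infty<\infty$. Then $\sqrt{N\II/V_N}\,(\hat F_N-F(\vt_N))$ converges in law to $\NN(0,1)$ under any sequence $\vt_N\in\Theta_N(c)$, and
\[
\limsup_{N\to\infty}\frac{N\II}{V_N}\RRR_N(\hat F_N,c)\le1\le\lim_{c'\to\infty}\liminf_{N\to\infty}\frac{N\II}{V_N}\RRR_N(c').
\]
\end{itemize}
\end{Theor}

The quantity $V_N$ is a form of the modulus of continuity of \citet{DL91} and \citet{D94}. Our estimator applies their minimax affine construction on a preliminary confidence set; see \citet{HW21} for a related use of minimax linear corrections, and \citet{B82} for sample splitting with approximate scores. Theorem~\ref{ThmAttain} reduces the statistical problem to the computation of $V_N$, which is the main work of this paper.

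\subsection{States and forecasts}

Throughout, $\nabla$ is the spatial gradient. We call $z\in\overline\XX$ a \emph{critical point} if $\nabla u(z)=0$, and a \emph{turning point} if moreover $\partial_tu(z)=0$. A critical point is \emph{regular} if $\partial_tu(z)\ne0$ and $\det\nabla^2u(z)\ne0$, in which case we set
\[
\mu(z)\equiv\frac1{\partial_tu(z)^2\,|\det\nabla^2u(z)|}.
\]
A critical point is \emph{exceptional} if it is not regular or if it lies at one of the times $0,\tau,T$. Let $\PP$ consist of the critical points $p=(\tau,x_p)$ at time $\tau$ and, when $\tau>T$, of the turning points in $(T,\tau)\times\Om$. This set is never empty, since $u(\tau,\cdot)$ has a maximum. For $p\in\PP$, the observed critical points on the level of $p$ form the set
\[
\CC(p)\equiv\{z\in\XX:\nabla u(z)=0,\ u(z)=u(p)\}.
\]

\begin{Condition}\label{CondGen}
The functions $\theta_0$ and $f_0$ are smooth, and:
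\begin{itemize}
\item[(a)] the critical points at times $\tau$ and $T$ are regular, and the Hessian of $u$ in $(t,x)$ is invertible at every turning point;
\item[(b)] for each $p\in\PP$, no exceptional point $z\ne p$ satisfies $u(z)=u(p)$.
\end{itemize}
\end{Condition}

For every smooth $f_0$, this condition holds for a residual set of smooth initial conditions (Appendix~\ref{secGen}). It implies that $\PP$ and the sets $\CC(p)$ are finite. Our main result is the following.

\begin{Theor}\label{ThmState}
Let $0<\tau\le T$, and assume that $u(\tau,\cdot)$ is a Morse function.
\begin{itemize}
\item[(i)] If $d\ge3$, then $V_\infty\le C\|\psi\|^2_{H^1(\Om)}$ with $C$ independent of $\psi$.
\item[(ii)] If $\psi$ is smooth, then $V_N\lesssim N^{1/(4s+7)}$ for $d=1$ and $V_N\lesssim\log N$ for $d=2$. The reverse inequalities hold under Condition~\ref{CondGen}, provided $\psi(x_p)\ne0$ for some $p\in\PP$.
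\item[(iii)] If $d=2$, $\tau<T$, $\psi$ is smooth, $\lambda$ is continuous and Condition~\ref{CondGen} holds, then
\begin{equation}\label{constant}
\lim_{N\to\infty}\frac{V_N}{\log N}=\frac4{\pi(s+2)}\sum_{p\in\PP}\frac{\mu(p)\,\psi(x_p)^2}{\sum_{z\in\CC(p)}\lambda(z)\mu(z)}.
\end{equation}
\end{itemize}
\end{Theor}

By Theorem~\ref{ThmAttain}, efficient $\sqrt N$-estimation of $F$ is therefore possible without knowing the equation when $d\ge3$, and generically impossible when $d\le2$. If $\CC(p)=\{p\}$ for all $p$, the weights $\mu$ cancel in \eqref{constant}. If also $\psi(x_p)\neq0$ for some $p$, we obtain
\[
\sqrt{\frac N{\log N}}\,\big(\hat F_N-F(\vt_0)\big)\overset d\longrightarrow\NN\Big(0,\ \frac4{\pi(s+2)\II}\sum_{x:\,\nabla u(\tau,x)=0}\frac{\psi(x)^2}{\lambda(\tau,x)}\Big).
\]
This is the law of the integral of $\psi$ against independent Gaussian point masses at the critical points of the state. Their variances involve neither $f_0$ nor the shape of $u$ near these points. Efficiency at this rate is familiar from Wicksell's problem (\citet{GJ95}).

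The mechanism is as follows. Where $\nabla u\ne0$, the term $f(u)$ can be eliminated by comparing a level set of $u$ with itself at nearby times. The variance of doing so is controlled by $\int|\nabla\psi|^2+\psi^2/|\nabla u|^2$, and Hardy's inequality bounds this quantity when $d\ge3$. Conversely, a rapidly oscillating perturbation of $f$ averages out except at the critical points, where it acts like an unknown point source.\smallskip

For forecasts, let $L^*=-\partial_t-\Delta-f_0'(u)$, and let $\Phi$ solve $L^*\Phi=0$ on $[0,\tau]\times\Om$ with $\Phi(\tau,\cdot)=\psi$. For $p\in\PP$ define
\[
a_p\equiv\begin{cases}(d+2)/2&\text{if $p$ lies at time $\tau$},\\(d+1)/2&\text{if $p$ is a turning point},\end{cases}
\qquad
b_p\equiv\begin{cases}(d+6)/4&\text{if }\CC(p)\ne\varnothing,\\5/2&\text{if }\CC(p)=\varnothing.\end{cases}
\]
Let $V_{N,p}$ be equal to $N^{(b_p-a_p)/(s+b_p)}$ if $a_p<b_p$, to $\log N$ if $a_p=b_p$, and to $1$ if $a_p>b_p$.

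\begin{Theor}\label{ThmForecast}
Let $d\le3$, $\tau>T$, and let $\psi$ be smooth. Assume Condition~\ref{CondGen}, that $u([T,\tau]\times\Om)$ lies in the interior of $u(\XX)$, and that $\Phi$ has no zero in $\PP$ (which holds, for instance, if $\psi>0$). Then $V_N\asymp\max_{p\in\PP}V_{N,p}$.
\end{Theor}

The optimal forecasting rate is thus the slowest of the entries below that occur in $\PP$.
\begin{center}\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|ccc}
Type of $p$&&$d=1$&$d=2$&$d=3$\\\hline
at time $\tau$&$\CC(p)\ne\varnothing$&$N^{-\frac{2s+3}{4s+7}}$&$\sqrt{\log N/N}$&$1/\sqrt N$\\
at time $\tau$&$\CC(p)=\varnothing$&$N^{-\frac{2s+3}{4s+10}}$&$N^{-\frac{2s+4}{4s+10}}$&$\sqrt{\log N/N}$\\
turning point&$\CC(p)\ne\varnothing$&$N^{-\frac{2s+2}{4s+7}}$&$N^{-\frac{2s+3}{4s+8}}$&$N^{-\frac{2s+4}{4s+9}}$\\
turning point&$\CC(p)=\varnothing$&$N^{-\frac{2s+2}{4s+10}}$&$N^{-\frac{2s+3}{4s+10}}$&$N^{-\frac{2s+4}{4s+10}}$
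\end{tabular}
\end{center}
In dimension three, such a forecast is $\sqrt N$-estimable exactly when no turning point occurs between $T$ and $\tau$ and every critical value of the future state has already been observed as a critical value.

The estimator $\hat F_N$ adapts to this geometry, but it uses $s$ and $R$, and we make no claim about its computational cost. We also do not compute the constant in \eqref{constant} for $\tau=T$. Theorem~\ref{ThmAttain} is proved in Section~\ref{secAttain}, and the upper bounds of Theorem~\ref{ThmState}(i)--(ii) in Section~\ref{secElim}. Section~\ref{secHF} contains the lower bounds and the proof of Theorem~\ref{ThmForecast}. Section~\ref{secCrit} establishes \eqref{constant}.

\section{Attaining the information bound}\label{secAttain}

\subsection{Linearization of the model}

Assume Condition~\ref{CondRange}. Since $s>4+d/2$, we can fix $\alpha$ with
\[
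\frac14<\frac{s+2}{4s-2}<\alpha<\alpha_0\equiv\frac{s+2}{2s+d+6},
\]
and we put $\epsilon_N=N^{-\alpha}$. By the Schauder estimates (\citet{LSU68}, Chapter~IV), the family $\{u_\vt:\vt\in\Theta\}$ is bounded in the parabolic H\"older space $C^{(s+2)/2,\,s+2}(\overline\XX)$.

\begin{Lem}\label{LemLin}
Let $\vt=\vt_0+v\in\Theta$, $W=u_\vt-u$ and $U=\I[v]$. Uniformly in $\vt$,
\[
\|W\|_\lambda\lesssim\|U\|_\lambda,\qquad\|W\|_\infty\lesssim\|W\|_\lambda^{2\alpha_0},\qquad\|W-U\|_{L^\infty(\overline\XX)}\lesssim\|W\|_\infty^{(2s-1)/(s+2)}.
\]
\end{Lem}

\begin{Proof}{Lemma \ref{LemLin}}
Write $\vt=(\theta,f)$, $v=(v_0,g)$ and $B=\int_0^1f'(u+rW)\,dr$. Then $|B|\le R$ and
\begin{equation}\label{pseudo}
(\partial_t-\Delta-B)W=g(u).
\end{equation}
Hence $W-U$ vanishes at $t=0$ and satisfies $(\partial_t-\Delta-B)(W-U)=(B-f_0'(u))U$. The energy estimate gives the first bound. Comparing $W$ with its Taylor polynomial on boxes of duration $r^2$ and side $r$ gives $\|W\|_\infty\lesssim r^{-(d+2)/2}\|W\|_\lambda+r^{s+2}$, and optimizing in $r$ gives the second.

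Let $\epsilon=\|W\|_\infty$. By interpolation, $\partial_tW$ and $\Delta W$ are $O(\epsilon^{s/(s+2)})$ on $\XX$. By \eqref{pseudo}, so is $g$ on the interval $u(\XX)$. This interval has positive length and $\|g\|_{C^s}\le2R$, so $g'=O(\epsilon^{(s-1)/(s+2)})$ on it. Since $u(\overline\XX)=u(\XX)$, the maximum principle and \eqref{pseudo} give $W=O(\epsilon^{s/(s+2)})$ on $\overline\XX$. Finally, $L(W-U)=(B-f_0'(u))W$ and $|B-f_0'(u)|\le|g'(u)|+R|W|$. The maximum principle yields the third bound.
\end{Proof}

We use two consequences, both uniform in $\vt=\vt_0+v\in\Theta$. First,
\begin{equation}\label{small}
\min\big(\|\I[v]\|_\lambda,\|u_\vt-u\|_\lambda\big)\le\frac{\log N}{\sqrt N}\quad\Longrightarrow\quad\|u_\vt-u\|_\infty=o(\epsilon_N).
\end{equation}
Second, if $\|u_\vt-u\|_\infty\le2\epsilon_N$, then
\begin{equation}\label{rem}
\|u_\vt-u-\I[v]\|_\infty+|F(\vt)-F(\vt_0)-\dot F[v]|=o(N^{-1/2}).
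\end{equation}

\subsection{Construction of the estimator}

\begin{Lem}\label{LemPilot}
There is a bounded estimator $\tilde u$, based on the first $n_0=\lfloor N/\log N\rfloor$ observations, such that $\sup_{\vt\in\Theta}P_\vt^N(\|\tilde u-u_\vt\|_\infty>\epsilon_N/4)=O(N^{-2})$.
\end{Lem}

\begin{Proof}{Lemma \ref{LemPilot}}
The bounded responses $\arctan Y_i$ have regression function $A\circ u_\vt$, where $A(y)=\E\arctan(y+\ve_1)$ is smooth with $A'>0$. Partition $\XX$ into boxes of duration $\asymp r^2$ and side $\asymp r$, with $r=N^{-1/(2s+d+6)}$. On each box, estimate the $L^2$-projection of $A\circ u_\vt$ onto polynomials of degree at most $s+2$ by empirical means weighted with $1/\lambda$. The bias is $O(r^{s+2})=o(\epsilon_N)$. By Bernstein's inequality, the stochastic error on a box exceeds a given multiple of $\epsilon_N$ with probability at most $C\exp(-n_0r^{d+2}\epsilon_N^2/C)$, and $n_0r^{d+2}\epsilon_N^2\asymp N^{2(\alpha_0-\alpha)}/\log N$. Take a union bound, truncate the estimate to $A([-K,K])$ with $K=\sup_\Theta\|u_\vt\|_\infty$, and apply $A^{-1}$.
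\end{Proof}

Choose smooth functions $\ell_N$ such that
\[
\E\,\ell_N(\ve_1)=0,\qquad\E\,\ell_N'(\ve_1)=1,\qquad\ell_N\to\ell/\II\ \text{ in }L^2(q_\ve),\qquad\|\ell_N\|_{C^2}=O(\log N).
\]
To obtain them, approximate $\ell$ in $L^2(q_\ve)$ by functions $k\in C_c^\infty(\R)$, note that $\E k'(\ve_1)=\E(k\ell)(\ve_1)$, centre and normalize, and run through the approximating sequence slowly enough.

Let $\hat\Theta=\{\vt\in\Theta:\|u_\vt-\tilde u\|_\infty<\epsilon_N\}$. For $k\in\R$ and $w\in L^2(\XX,\lambda)$ put
\[
\mathsf b(k,w)\equiv\sup_{\vt\in\hat\Theta}\big|F(\vt)-k-\ps w{u_\vt-\tilde u}_\lambda\big|,\qquad\JJ(k,w)\equiv\|w\|_\lambda^2+N\II\,\mathsf b(k,w)^2,
\]
with $\sup\varnothing=0$. Let $(\hat k,\hat w)$ be the first element of a fixed dense sequence that minimizes $\JJ$ up to $1/N$. This choice is measurable, because the supremum can be restricted to a fixed countable subset of $\Theta$. We define $\hat F_N$ by truncating
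\begin{equation}\label{estimator}
\hat k+\frac1{N-n_0}\sum_{i>n_0}\hat w(X_i)\,\ell_N\big(Y_i-\tilde u(X_i)\big)
\end{equation}
at $\pm(1+\sup_\Theta|F|)$.

\subsection{Proof of Theorem \ref{ThmAttain}}

\begin{Proof}{Theorem \ref{ThmAttain}}
We allow real indices in \eqref{defV}. Clearly $V_N\le V_{KN}\le KV_N$ for $K\ge1$. Moreover $V_1>0$, because $\dot F[v_0,0]=\int\Phi(0,\cdot)v_0$ and $\Phi(0,\cdot)\ne0$ by backward uniqueness for the heat operator with a bounded potential (\citet{BT73}). Write $\hat{\mathsf b}$ and $\hat\JJ$ for the values of $\mathsf b$ and $\JJ$ at $(\hat k,\hat w)$.\smallskip

\emph{Step 1: upper bound.} Let the true parameter be $\vt\in\Theta_N(c)$. The event $\|\tilde u-u_\vt\|_\infty>\epsilon_N/4$ contributes $O(N^{-2})$ to the risk, so we work on its complement. For large $N$, \eqref{small} gives $\|\tilde u-u\|_\infty\le\epsilon_N/2$. Thus $\vt,\vt_0\in\hat\Theta$, and \eqref{rem} holds throughout $\hat\Theta$.

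Let $M=4R^2N\II$, and give $L^2(\XX,\lambda)\times\VV$ the norm $(\|\cdot\|_\lambda^2+M^{-1}\|\cdot\|_s^2)^{1/2}$. By the Hahn-Banach theorem, applied on the subspace $\{(\I[v],v)\}$, there are $w\in L^2(\XX,\lambda)$ and $e\in\VV^*$ with
\[
\dot F[v]=\ps w{\I[v]}_\lambda+e(v),\qquad\|w\|_\lambda^2+M\|e\|^2=V_M.
\]
For $k=F(\vt_0)-\ps w{u-\tilde u}_\lambda$, \eqref{rem} gives $\mathsf b(k,w)\le2R\|e\|+(1+\|w\|_\lambda)\,o(N^{-1/2})$. Hence
\begin{equation}\label{Jbound}
\hat\JJ\le(1+o(1))V_M+o(1).
\end{equation}
Condition on the first $n_0$ observations. By Taylor's formula, \eqref{estimator} has mean
\[
\hat k+\ps{\hat w}{u_\vt-\tilde u}_\lambda+O(\|\hat w\|_\lambda\epsilon_N^2\log N),
\]
which is within $\hat{\mathsf b}+\|\hat w\|_\lambda\,o(N^{-1/2})$ of $F(\vt)$. Its variance is at most $(1+o(1))\|\hat w\|_\lambda^2/(N\II)$. Truncation does not increase the error, so
\begin{equation}\label{riskbound}
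N\II\,\RRR_N(\hat F_N,c)\le(1+o(1))V_M+o(1).
\end{equation}
Since $V_M\asymp V_N$, with $V_M\sim V_N$ in case (ii), both upper bounds follow.\smallskip

\emph{Step 2: lower bound in (i).} Take $v$ such that the denominator in \eqref{defV} equals $1$ and $\dot F[v]\ge\sqrt{V_N}/2$. For a small fixed $\delta>0$, the point $\vt_1=\vt_0+\delta v/\sqrt N$ lies in $\Theta_N(c)$ by Lemma~\ref{LemLin}. The squared Hellinger distance between the laws of one observation under $\vt_0$ and $\vt_1$ is at most $\II\|u_{\vt_1}-u\|_\lambda^2/4\lesssim\delta^2/N$. By \eqref{small} and \eqref{rem}, $F(\vt_1)-F(\vt_0)\gtrsim\sqrt{V_N/N}$. Le Cam's two-point inequality completes the proof of (i).\smallskip

\emph{Step 3: lower bound in (ii).} There is a sequence $K_N\to\infty$ with $V_{N/K_N}\sim V_N$. Near-maximizers $v_N$ of the quotient defining $V_{N/K_N}$, normalized to have denominator $1$, satisfy
\[
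\dot F[v_N]\sim\sqrt{V_N},\qquad\|v_N\|_s=o(\sqrt N),\qquad1\ge\|U_N\|_\lambda\to1,\qquad U_N\equiv\I[v_N].
\]
The last limit follows from the first two properties and \eqref{defV}. Also $\|U_N\|_\infty\lesssim\|v_N\|_s=o(\sqrt N)$. By Lindeberg's theorem, $D_N\equiv N^{-1/2}\sum_iU_N(X_i)\ell(\ve_i)$ converges in law to $\NN(0,\II)$.

Let $\vt_{N,t}=\vt_0+tv_N/\sqrt N$ for fixed $t\in\R$. By \eqref{small} and \eqref{rem}, $u_{\vt_{N,t}}-u=tU_N/\sqrt N+o(N^{-1/2})$ uniformly, so $\vt_{N,t}\in\Theta_N(|t|+1)$ eventually, and $\sqrt{N/V_N}\,(F(\vt_{N,t})-F(\vt_0))\to t$. We use Le Cam's expansion for location shifts (see \citet{HS67}, Chapter~VI): if $\max_i|w_i|\to0$ and $\sum_iw_i^2\to t^2$, then
\[
\sum_i\log\frac{q_\ve(\ve_i-w_i)}{q_\ve(\ve_i)}=\sum_iw_i\ell(\ve_i)-\frac{\II t^2}2+o_P(1).
\]
Applied conditionally on the design, it shows that the log-likelihood ratio of $\vt_{N,t}$ to $\vt_0$ is $tD_N-\II t^2/2+o_P(1)$. The local asymptotic minimax theorem (\citet{VW96}, Section~3.11), with norming $\sqrt{N/V_N}$, gives the lower bound.\smallskip

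\emph{Step 4: asymptotic normality.} Let $t_N\to\infty$ so slowly that $t_N\le\log N$ and $t_N\|v_N\|_s=o(\sqrt N)$. On the event used in Step~1, both $\vt_0$ and $\vt_{N,t_N}$ lie in $\hat\Theta$. By \eqref{rem} and \eqref{Jbound},
\[
\big|\dot F[v_N]-\ps{\hat w}{U_N}_\lambda\big|\le2\sqrt N\,\hat{\mathsf b}/t_N+o(1+\|\hat w\|_\lambda)=o(\sqrt{V_N}).
\]
It follows that
\[
\|\hat w-\sqrt{V_N}U_N\|_\lambda^2+N\II\hat{\mathsf b}^2=\hat\JJ-2\sqrt{V_N}\ps{\hat w}{U_N}_\lambda+V_N\|U_N\|_\lambda^2=o(V_N).
\]
Computing conditional means and variances as in Step~1, we find that $\sqrt{N/V_N}\,(\hat F_N-F(\vt_N))=D_N/\II+o_P(1)$ under any $\vt_N\in\Theta_N(c)$.
\end{Proof}

To bound $V_N$ from above we will use the following consequence of the Cauchy-Schwarz inequality:
\begin{equation}\label{criterion}
|\dot F[v]|\le A\|\I[v]\|_\lambda+B\|v\|_s\ \text{ for all }v\in\VV\quad\Longrightarrow\quad V_N\le A^2+NB^2.
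\end{equation}

\section{Eliminating the reaction term}\label{secElim}

Let $H^{2,1}$ be the space of functions with $\chi,\partial_t\chi,\nabla^2\chi\in L^2$. If $\chi\in H^{2,1}((0,\tau)\times\Om)$ satisfies $\chi(0,\cdot)=0$ and $\chi(\tau,\cdot)=\psi$, then integration by parts gives, for $v=(v_0,g)$ and $U=\I[v]$,
\begin{equation}\label{green}
\dot F[v]=\int_0^\tau\!\!\int_\Om g(u)\chi-\int_0^\tau\!\!\int_\Om U\,L^*\chi .
\end{equation}
In this section $\tau\le T$. We construct $\chi$ so that the first integral vanishes for all $g$. Test functions that are insensitive to unknown terms of an equation are in the spirit of the sentinels of \citet{L92}.

\subsection{An observability inequality}

\begin{Prop}\label{PropObs}
Let $\varrho=|\nabla u(\tau,\cdot)|$, and let $\psi\in H^1(\Om)$ have compact support in $\{\varrho>0\}$. There is $\chi$ as in \eqref{green} such that $\iint g(u)\chi=0$ for all continuous $g$, and
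\[
\|\chi\|^2_{H^{2,1}}\lesssim\mathcal E(\psi)\equiv\int_\Om\Big(|\nabla\psi|^2+\frac{\psi^2}{\varrho^2}\Big).
\]
Consequently $|\dot F[v]|\lesssim\mathcal E(\psi)^{1/2}\|\I[v]\|_\lambda$. The constants do not depend on $\psi$.
\end{Prop}

\begin{Proof}{Proposition \ref{PropObs}}
Let $\delta>0$ be a small constant, and write $B_k$ for the centred ball of radius $k$ in $\R^d$. Fix $x_0$ with $\varrho(x_0)>0$, put $r=\delta\varrho(x_0)$, and choose local orthonormal coordinates in which $\nabla u(\tau,x_0)=(\varrho(x_0),0,\ldots,0)$. On $[-1,0]\times B_4$ define
\begin{equation}\label{chart}
\bar u(t,X)=\frac{u(\tau+r^2t,x_0+rX)-u(\tau,x_0)}{r\varrho(x_0)},\qquad\Xi_t(X)=(\bar u(t,X),X_2,\ldots,X_d).
\end{equation}
The function $\bar u-X_1$ is $O(\delta)$, uniformly in $x_0$, and so are its derivatives $\nabla,\nabla^2,\nabla^3,\partial_t,\partial_t\nabla$. For small $\delta$, each $\Xi_t$ is therefore a diffeomorphism close to the identity, with Jacobian $\partial_1\bar u$, such that $\Xi_t(B_1)\subset B_2$ and $\Xi_t(B_4)\supset B_3$.

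Suppose first that $\bar\psi=\psi(x_0+r\,\cdot)$ is supported in $B_1$, and define $\tilde\psi$, supported in $B_2$, by $\bar\psi=(\tilde\psi\circ\Xi_0)\,\partial_1\bar u(0,\cdot)$. Take $\eta\in C_c^\infty((-1,0])$ with $\eta(0)=1$ and $\int\eta=0$, and take $0\le\zeta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. Using the Fourier multiplier $\eta(t(1+|\xi|^2))$ on $\R^d$, set
\[
\tilde\chi(t,\cdot)=\zeta\cdot\eta\big(t(1-\Delta)\big)\tilde\psi,\qquad\bar\chi(t,X)=\tilde\chi(t,\Xi_t(X))\,\partial_1\bar u(t,X).
\]
Then $\bar\chi(0,\cdot)=\bar\psi$, $\bar\chi(-1,\cdot)=0$ and $\int_{-1}^0\tilde\chi\,dt=0$. The chain rule and Plancherel's theorem give $\|\bar\chi\|_{H^{2,1}}\lesssim\|\tilde\chi\|_{H^{2,1}}\lesssim\|\bar\psi\|_{H^1}$. For any continuous $G$, the substitution $Z=\Xi_t(X)$ yields
\[
\iint G(\bar u)\,\bar\chi\,dX\,dt=\int G(Z_1)\Big(\int_{-1}^0\tilde\chi(t,Z)\,dt\Big)dZ=0.
\]
Undoing the scaling gives $\chi$, supported in $[\tau-r^2,\tau]\times B(x_0,4r)$, with
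\[
\|\chi\|_{H^{2,1}}^2\lesssim r^{d-2}\|\bar\psi\|_{H^1}^2=\int\big(|\nabla\psi|^2+r^{-2}\psi^2\big).
\]

Since $\varrho$ is Lipschitz, for small $\delta$ the set $\{\varrho>0\}$ has a locally finite Whitney cover by balls $B(x_i,r_i)$ with $r_i=\delta\varrho(x_i)$. Their fourfold dilates have bounded overlap, $\varrho\asymp r_i$ on each dilate, and there is a subordinate partition of unity with gradients $O(1/r_i)$; see \citet{H90}, Section~1.4. For general $\psi$, apply the construction to each piece and sum.
\end{Proof}

\subsection{Upper bounds in the observation window}

\begin{Proof}{the upper bounds in Theorem \ref{ThmState}(i)--(ii)}
Since $u(\tau,\cdot)$ is Morse, $\varrho$ is comparable to the distance to the finite set $\{x_p:p\in\PP\}$. For $d\ge3$, Hardy's inequality gives $\mathcal E(\psi)\lesssim\|\psi\|_{H^1}^2$, and functions vanishing near this set are dense in $H^1(\Om)$. Proposition~\ref{PropObs} then proves (i).

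Let $d\le2$ and let $\sigma>0$ be small. Split $\psi=\psi'+\sum_p\psi_p$, where $\psi_p=\psi\,\zeta((\cdot-x_p)/\sigma)$. Proposition~\ref{PropObs} applies to $\psi'$, and $\mathcal E(\psi')$ is $O(1/\sigma)$ for $d=1$ and $O(\log(1/\sigma))$ for $d=2$.

For $\psi_p$, use \eqref{chart} at a point $x_0$ with $|x_0-x_p|=\sigma$, so that $r\asymp\sigma$. Fix $\eta_1\in C_c^\infty((-1,0))$ with integral $1$. For a polynomial $\Pi$ of degree at most $\lfloor s\rfloor$, let $\phi$ be given in the rescaled variables by $\eta_1(t)\Pi(\bar u)\zeta(\Xi_t)\partial_1\bar u$. In the original variables, put
\[
\chi_p(t,x)=\psi_p(x)\,\eta\big((t-\tau)/\sigma^2\big)-\phi(t,x).
\]
On the supports of both terms $|u-u(p)|\lesssim\sigma^2$. Hence $\bar u$, regarded as an affine function of $u$, is $O(1)$ there. We have
\[
\iint\bar u^k\phi=r^{d+2}\int Z_1^k\,\Pi(Z_1)\zeta(Z)\,dZ,
\]
and the Gram matrix $(\int Z_1^{k+l}\zeta)_{k,l}$ is fixed and invertible. We can therefore choose $\Pi$, with bounded coefficients, so that $\iint u^k\chi_p=0$ for $0\le k\le\lfloor s\rfloor$. Then $\|\chi_p\|_{H^{2,1}}^2\lesssim\sigma^{d-2}$, and Taylor's formula gives $|\iint g(u)\chi_p|\lesssim\sigma^{2s+d+2}\|g\|_{C^s}$. By \eqref{green} and \eqref{criterion},
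\[
V_N\lesssim\sigma^{-1}+N\sigma^{4s+6}\quad(d=1),\qquad V_N\lesssim\log(1/\sigma)+N\sigma^{4s+8}\quad(d=2).
\]
Taking $\sigma=N^{-1/(4s+d+6)}$ concludes the proof.
\end{Proof}

\begin{Remark}
Let $d\ge3$, and let $u(\tau,\cdot)$ be Morse. Testing \eqref{pseudo} against the same $\chi$ gives the non-linear estimate $\|u_\vt(\tau)-u(\tau)\|_{H^{-1}}\lesssim\|u_\vt-u\|_\lambda$ for all $\vt\in\Theta$, although $u_\vt$ and $u$ solve different equations. Moreover, \eqref{riskbound} is uniform over $\|\psi\|_{L^2}\le1$. Estimating each Fourier coefficient thus recovers the whole state at rate $1/\sqrt N$ in $H^{-\beta}(\Om)$ for every $\beta>1+d/2$.
\end{Remark}

\section{The Fisher information at high frequencies}\label{secHF}

From now on $d\le3$, $\psi$ is smooth and Condition~\ref{CondGen} holds. We write $y_p=u(p)$, $h_j=2^{-j}$, $\langle y\rangle=(1+|y|^2)^{1/2}$ and $\hat k(\omega)=\int e^{-i\omega y}k(y)\,dy$. Fix an even function $\varphi\ge0$ in $C_c^\infty(\{1/2<|\omega|<2\})$ with $\sum_{j\in\mathbb Z}\varphi(h_j\omega)=1$ for $\omega\ne0$. Then $\int_0^\infty\varphi(\omega)\,d\omega/\omega=\log2$. Fix also $\gamma\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. We will use the inequality
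\begin{equation}\label{schur}
\Big\|\sum_jk_j\langle\cdot/h_j\rangle^{-2}\Big\|^2_{L^2(\R)}\lesssim\sum_jk_j^2h_j .
\end{equation}
It follows from Schur's test, since $\int\langle y/h_j\rangle^{-2}\langle y/h_l\rangle^{-2}dy\lesssim\sqrt{h_jh_l}\,2^{-|j-l|/2}$.

At a regular critical point, both $(u,\nabla u)$ and $(u,x)$ are local coordinates. By compactness and Condition~\ref{CondGen}, there are small disjoint intervals $I_p$ centred at the $y_p$, and $c_0>0$, with the following property. The set $\{z\in\XX:u(z)\in I_p,\ |\nabla u(z)|\le c_0\}$ is a disjoint union of small neighbourhoods $O_z$ in $\XX$ of the points $z\in\CC(p)$. On each $O_z$ both coordinate systems are valid, and $|\partial_tu|$ and $t$ are bounded away from zero. Let $\zeta_p\in C_c^\infty(I_p)$ be equal to $1$ near $y_p$.

\subsection{Singularities of the functional}

Choose $t_0<\tau\wedge T$ so close to $\tau\wedge T$ that there is no turning point at times in $[t_0,\tau\wedge T]$. Let $\eta_0(t)$ be smooth, equal to $0$ near $[0,t_0]$ and to $1$ near $[\tau\wedge T,\infty)$. Let $\rho$ be the image under $u$ of the signed measure $\eta_0\Phi\,dt\,dx$ on $[0,\tau]\times\Om$. Since $L^*(\eta_0\Phi)=-\eta_0'\Phi$ is supported in $\XX$, \eqref{green} gives
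\begin{equation}\label{reduce}
\dot F[v]=\int g\,d\rho+O(\|\I[v]\|_\lambda),\qquad v=(v_0,g).
\end{equation}

\begin{Lem}\label{LemPhase}
We have $\hat\rho(\omega)=\sum_{p\in\PP}e^{-i\omega y_p}\sigma_p(\omega)$, where $\sigma_p$ is smooth, $\sigma_p(-\omega)=\overline{\sigma_p(\omega)}$, and
\[
\partial_\omega^k\big(\sigma_p(\omega)-c_p\omega^{-a_p}\big)=O(\omega^{-a_p-1-k}),\qquad\omega\to+\infty,\ k\ge0.
\]
Here $c_p\ne0$ if and only if $\Phi(p)\ne0$. If $p$ lies at time $\tau$, then $|c_p|^2=(2\pi)^d\mu(p)\psi(x_p)^2$.
\end{Lem}

\begin{Proof}{Lemma \ref{LemPhase}}
Apply a partition of unity to $\hat\rho(\omega)=\int_0^\tau\!\int_\Om e^{-i\omega u}\eta_0\Phi$. Near a point outside $\PP$, either $\nabla u\ne0$, or $\partial_tu\ne0$ and $t<\tau$. Such pieces give Schwartz functions of $\omega$, which we absorb into one of the $\sigma_p$. For the other pieces we use stationary phase (\citet{H90}, Theorem~7.7.5). A non-degenerate stationary point in $n$ variables contributes an expansion in the powers $\omega^{-n/2-k}$, $k\geq0$, whose leading coefficient has modulus $(2\pi)^{n/2}|\det\mathrm{Hess}|^{-1/2}$ times that of the amplitude at the point.

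At a turning point, take $n=d+1$. At a critical point at time $\tau$, first integrate by parts repeatedly in $t$. This gives boundary terms $\omega^{-k}\int e^{-i\omega u(\tau,x)}A_k(x)\,dx$, $k\ge1$, with $A_1(x_p)=i\psi(x_p)/\partial_tu(p)$, and we take $n=d$. Each $\omega$-derivative is an integral of the same type, so the expansions can be differentiated.
\end{Proof}

By these estimates, the inverse Fourier transform of the $p$-th summand agrees with a Schwartz function outside any neighbourhood of $y_p$. In particular it differs from $\zeta_p\rho$ by a Schwartz function.

\subsection{Lower bounds}

Fix $p\in\PP$. For $0<h\le1$ put $Y=(u-y_p)/h$ and $m=h+|\nabla u|^2$. Let $\mathscr S_0$ be the space of real Schwartz functions on $\R$ whose Fourier transform has compact support not containing $0$. Each $E\in\mathscr S_0$ has first and second antiderivatives $E_1,E_2\in\mathscr S_0$.

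Let $\wt$ be a product of powers of $h$ and $m$. An $h$-dependent smooth function $\am$ on $\XX$ has \emph{weight} $\wt$ if $|\partial^\nu\am|\le C_\nu\wt\,m^{-|\nu|/2}$ for all derivatives in $(t,x)$. Weights multiply under products. Fixed smooth functions have weight $1$, $\nabla u$ has weight $m^{1/2}$, and $1/m$ has weight $1/m$.

\begin{Lem}\label{LemDec}
Let $E\in\mathscr S_0$, and let $\am$ have weight $1$ and support in $u^{-1}(I_p)$. Then $E(Y)\am=\Delta A_1+\partial_tA_2+A_3$, where $A_2$ vanishes near $t=0$, each $A_i$ is supported in the support of $\am$, and $|A_i|\lesssim h^2m^{-1}\langle Y\rangle^{-2}$.
\end{Lem}

\begin{Proof}{Lemma \ref{LemDec}}
Write $[\wt]$ for any finite sum of products $E(Y)\am$ with $E\in\mathscr S_0$ and $\am$ of weight $\wt$. Since $|\nabla u|^2/m=1-h/m$,
\[
\Delta\Big(E_2(Y)\frac{h^2\am}m\Big)=E(Y)\am-E(Y)\frac{h\am}m+hE_1(Y)\Big(\frac{\am\Delta u}m+2\nabla u\cdot\nabla\frac\am m\Big)+h^2E_2(Y)\Delta\frac\am m .
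\]
As $h\le m$, this gives the rule $[\wt]=\Delta[\wt h^2/m]+[\wt h/m]$. If $|\partial_tu|\gtrsim1$ on the support of $\am$, then
\[
E(Y)\am=\partial_t\Big(E_1(Y)\frac{h\am}{\partial_tu}\Big)-hE_1(Y)\,\partial_t\Big(\frac\am{\partial_tu}\Big),
\]
so that $[\wt]=\partial_t[\wt h]+[\wt h/\sqrt m]$. Using this twice gives a second rule, $[\wt]=\partial_t[\wt h]+[\wt h]$. Neither rule enlarges supports.

Apply the first rule with $\wt=1$, and split the remainder $[h/m]$ with the cutoff $\gamma(2\nabla u/c_0)$. One part is supported in $\bigcup_zO_z$, where the second rule turns it into $\partial_t[h^2/m]+[h^2/m]$. On the support of the other part $m\asymp1$, and the first rule turns it into $\Delta[h^2/m]+[h^2/m]$.
\end{Proof}

Let $L^{-1}S$ be the solution of $LU=S$ on $\XX$ with $U(0,\cdot)=0$. The solution of $L^*\phi=U$, $\phi(T,\cdot)=0$, satisfies $\|\phi\|_{H^{2,1}}\lesssim\|U\|_{L^2}$ and $\iint U^2=\iint S\phi$. Hence, if $A_2(0,\cdot)=0$,
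\begin{equation}\label{dual}
\|L^{-1}(\Delta A_1+\partial_tA_2+A_3)\|_\lambda\lesssim\sum_i\|A_i\|_{L^2}.
\end{equation}
For $d=2$ we have $H^{2,1}\subset L^\infty_tH^1_x\subset L^{10}$, and the same argument gives
\begin{equation}\label{dual2}
\|L^{-1}S\|_\lambda\lesssim\|S\|_{L^{10/9}(\XX)}.
\end{equation}

Define $E_p\in\mathscr S_0$ by $\hat E_p(\omega)=c_p\,\omega\varphi(\omega)$ for $\omega>0$, and let
\[
g_{p,j}(y)\equiv h_j^{-a_p}\zeta_p(y)E_p\big((y-y_p)/h_j\big),\qquad j\ge0.
\]
By scaling, Lemma~\ref{LemPhase} and Parseval's formula,
\begin{equation}\label{signal}
\|g_{p,j}\|_{C^s}\lesssim h_j^{-s-a_p},\qquad\int g_{p,j}\,d\rho=\frac{|c_p|^2}\pi\int_0^\infty\omega^{1-a_p}\varphi(\omega)\,d\omega+O(h_j).
\end{equation}

\begin{Prop}\label{PropNorm}
Uniformly over finite sets $\mathsf J$ of non-negative integers,
\begin{equation}\label{norm}
\Big\|\sum_{j\in\mathsf J}\I[0,g_{p,j}]\Big\|_\lambda^2\lesssim\sum_{j\in\mathsf J}h_j^{2(b_p-a_p)}.
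\end{equation}
If $d=2$, $a_p=2$, $M\ge1$ and $M^2h_j\le1$ for all $j\in\mathsf J$, then, uniformly also in $M$,
\begin{equation}\label{far}
\Big\|L^{-1}\sum_{j\in\mathsf J}g_{p,j}(u)\Big(1-\gamma\Big(\frac{\nabla u}{M\sqrt{h_j}}\Big)\Big)\Big\|_\lambda^2\lesssim\frac{|\mathsf J|}{M^2}.
\end{equation}
\end{Prop}

\begin{Proof}{Proposition \ref{PropNorm}}
For each $j$, apply Lemma~\ref{LemDec} with $h=h_j$ and with $\am=\zeta_p(u)$ or $\am=\zeta_p(u)(1-\gamma(\nabla u/(M\sqrt h)))$. The latter has weight $1$ uniformly in $M$, because $m\asymp M^2h$ where the cutoff varies. By \eqref{dual}, it remains to bound the $L^2$-norm of the sum over $j$ of the functions $h^{2-a_p}m^{-1}\langle Y\rangle^{-2}$, each restricted to the support of its $\am$.

On $O_z$, use the coordinates $(y,\xi)=(u,\nabla u)$, Minkowski's inequality in $\xi$, and \eqref{schur} in $y$. On the rest of $u^{-1}(I_p)$ we have $|\nabla u|>c_0$. There $m\asymp1$ and the image of Lebesgue measure under $u$ has a bounded density, so \eqref{schur} applies directly. The squared norm is therefore at most a constant times
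\[
\sum_{j\in\mathsf J}h_j^{5-2a_p}\Big(1+|\CC(p)|\int\frac{d\xi}{(h_j+|\xi|^2)^2}\Big).
\]
For \eqref{norm} the integral is over $\R^d$ and is $O(h_j^{d/2-2})$. For \eqref{far} it is over $|\xi|\ge M\sqrt{h_j}$ and is $O(M^{-2}h_j^{-1})$.
\end{Proof}

Let $J_p=\lfloor\log_2N/(2s+2b_p)\rfloor$, so that $Nh_{J_p}^{2s+2b_p}\asymp1$.

\begin{Proof}{the lower bounds in Theorems \ref{ThmState}(ii) and \ref{ThmForecast}}
We show that $V_N\gtrsim V_{N,p}$ whenever $\Phi(p)\ne0$. If $a_p>b_p$, this follows from $V_1>0$. If $a_p<b_p$, take $v=(0,g_{p,J_p})$. By \eqref{signal} and \eqref{norm}, the denominator in \eqref{defV} is $O(h_{J_p}^{2(b_p-a_p)})=O(1/V_{N,p})$, and by \eqref{reduce} the numerator has a positive limit. If $a_p=b_p$, take $v=(0,\sum_{j=0}^{J_p}g_{p,j})$. The denominator is $O(J_p)$ and $\dot F[v]\gtrsim J_p$, so $V_N\gtrsim\log N$.

When $\tau\le T$ we have $p\in\CC(p)$, so $V_{N,p}$ equals $N^{1/(4s+7)}$ for $d=1$ and $\log N$ for $d=2$.
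\end{Proof}

\subsection{Upper bounds for forecasts}\label{secUpper}

Suppose that either $\tau<T$ or the assumptions of Theorem~\ref{ThmForecast} hold. Then every $\CC(p)$ lies in the open cylinder $\XX^\circ=(0,T)\times\Om$. For $t_0$ close to $\tau\wedge T$, the set $u([t_0,\tau]\times\Om)$ lies in the interior of $u(\XX)$; when $\tau<T$, this is because $[t_0,\tau]\times\Om$ contains no turning point. Shrinking the $I_p$ if necessary, choose a smooth $\zeta_0$ that equals $1$ on this set and on the $I_p$, and has compact support in the interior of $u(\XX)$. Throughout, $U=\I[v_0,g]$.

Each level $y$ in the interior of $u(\XX)$ disconnects $\XX^\circ$, so the level set is infinite. It therefore contains a point of $\XX^\circ$ other than the finitely many turning points, and near that point $u$ is a coordinate. By a partition of unity in $y$, there is $\varpi\in C_c^\infty(\XX^\circ)$, vanishing near the turning points, such that the image of $\varpi\,dt\,dx$ under $u$ is $\zeta_0\,dy$. For every Schwartz function $k$ we obtain
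\begin{equation}\label{cold}
\Big|\int g\zeta_0k\,dy\Big|=\Big|\iint U\,L^*\big(k(u)\varpi\big)\Big|\lesssim\|k\|_{H^2(\R)}\|U\|_\lambda .
\end{equation}

Let $\rho_{p,j}$ have Fourier transform $e^{-i\omega y_p}\sigma_p(\omega)\varphi(h_j\omega)$. Then
\[
\rho_{p,j}(y)=h_j^{a_p-1}K_{p,j}\big((y-y_p)/h_j\big),\qquad\hat K_{p,j}(\omega)=h_j^{-a_p}\sigma_p(\omega/h_j)\varphi(\omega).
\]
The $K_{p,j}$ are bounded in Schwartz space and all their moments vanish. Thus $|\int g\zeta_0\rho_{p,j}|\lesssim h_j^{s+a_p}\|g\|_{C^s}$ and $\|(1-\zeta_p)\rho_{p,j}\|_{H^2}\lesssim h_j$. For any fixed $j_0$, the difference $\rho-\sum_p\sum_{j\ge j_0}\rho_{p,j}$ is a Schwartz function. Since $\rho=\zeta_0\rho$, \eqref{reduce} and \eqref{cold} give
\begin{equation}\label{main}
\dot F[v]=\sum_{p\in\PP}\sum_{j=j_0}^{J_p}\int g\zeta_p\rho_{p,j}\,dy+O\Big(\|U\|_\lambda+\sum_{p\in\PP}h_{J_p}^{s+a_p}\|g\|_{C^s}\Big).
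\end{equation}

If $z=(t_z,x_z)\in\CC(p)$, the terms of this sum can be represented by test functions concentrated at $z$. Let $\Gamma_j(Y,X)$ be bounded in Schwartz space, vanish for $X$ outside a fixed ball, and satisfy $\int\Gamma_j(Y,X)\,dX=K_{p,j}(Y)$. For $j\ge j_0$, with $j_0$ large, put
\begin{equation}\label{hot}
\phi_{z,j}\equiv h_j^{a_p-1-d/2}\,|\partial_tu|\,\zeta_p(u)\,\Gamma_j\Big(\frac{u-y_p}{h_j},\frac{x-x_z}{\sqrt{h_j}}\Big)
\end{equation}
in the chart $(u,x)$ around $z$, and $\phi_{z,j}=0$ elsewhere. Then $\phi_{z,j}\in C_c^\infty(\XX^\circ)$, and a change of variables gives
\begin{equation}\label{represent}
\int g\zeta_p\rho_{p,j}\,dy=\iint g(u)\phi_{z,j}=\iint U\,L^*\phi_{z,j}.
\end{equation}

\begin{Proof}{the upper bound in Theorem \ref{ThmForecast}}
We claim that the $p$-th inner sum in \eqref{main} is at most a constant times $\big(\sum_{j=j_0}^{J_p}h_j^{2(a_p-b_p)}\big)^{1/2}\|U\|_\lambda$. If $\CC(p)=\varnothing$, this follows from \eqref{cold} and Plancherel's theorem.

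Otherwise pick $z\in\CC(p)$ and use \eqref{represent} with $\Gamma_j(Y,X)=K_{p,j}(Y)\beta(X)$, where $\beta\in C_c^\infty(\R^d)$ has integral $1$. On the support of $\phi_{z,j}$ we have $|\nabla u|\lesssim\sqrt{h_j}+|u-y_p|$. Therefore
\[
|L^*\phi_{z,j}|\lesssim h_j^{a_p-2-d/2}\,\langle(u-y_p)/h_j\rangle^{-2}\,\mathbf 1\{|x-x_z|\le C\sqrt{h_j}\}.
\]
Minkowski's inequality in $x$ and \eqref{schur} give $\|\sum_jL^*\phi_{z,j}\|_{L^2}^2\lesssim\sum_jh_j^{2a_p-3-d/2}$, which proves the claim. Now \eqref{criterion} yields
\[
V_N\lesssim1+\sum_{p\in\PP}\Big(\sum_{j=j_0}^{J_p}h_j^{2(a_p-b_p)}+Nh_{J_p}^{2s+2a_p}\Big)\lesssim\max_{p\in\PP}V_{N,p}.\qedhere
\]
\end{Proof}

\section{The exact risk in the critical dimension}\label{secCrit}

We work under the assumptions of Theorem~\ref{ThmState}(iii). Then $a_p=b_p=2$ for all $p$, the $J_p$ have a common value $J$, and
\[
\mathsf L\equiv J\log2=\frac{\log N}{2s+4}+O(1).
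\]

\subsection{The model at a critical point}

Fix $z\in\CC(p)$ and take it as the origin of the coordinates $(t,x)$. Put
\[
\kappa=\partial_tu(z),\qquad H=\nabla^2u(z),\qquad P(x)=\tfrac12x^THx,\qquad u^0(t,x)=\kappa t+P(x).
\]
The Fourier transform of $e^{iP}$ on $\R^2$ is continuous, with constant modulus $2\pi|\det H|^{-1/2}$. Hence $G\equiv(i\kappa-\Delta)^{-1}e^{iP}$ belongs to $L^2(\R^2)$, and
\[
n_z\equiv\frac{\|G\|_{L^2}^2}{|\kappa|}=\frac1{|\kappa||\det H|}\int_{\R^2}\frac{d\xi}{\kappa^2+|\xi|^4}=\frac{\pi^2}2\mu(z).
\]
Define
\[
\Lambda_p\equiv\sum_{z\in\CC(p)}\lambda(z)n_z,\qquad\mathsf v\equiv\sum_{p\in\PP}\frac{|c_p|^2}{\pi\Lambda_p}.
\]
Since $|c_p|^2=4\pi^2\mu(p)\psi(x_p)^2$, the assertion \eqref{constant} is equivalent to $V_N/\mathsf L\to\mathsf v$. We will use Plancherel's theorem in $t$ in the form
\begin{equation}\label{planch}
\Big\|\frac1\pi\re\int_0^\infty e^{i\kappa\omega t}k(\omega,x)\,d\omega\Big\|_{L^2(\R^3)}^2=\frac1{\pi|\kappa|}\int_0^\infty\|k(\omega,\cdot)\|^2_{L^2(\R^2)}\,d\omega .
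\end{equation}

To \emph{freeze} an expression at $z$ means to replace $u-y_p$ by $u^0$, also inside derivatives, and $\zeta_p$ by $1$. We record the error this causes. In the rescaled variable $Z=(t/h,x/\sqrt h)$, Taylor's formula shows that $(u-y_p-u^0)/h$ is $O(\sqrt h\langle Z\rangle^3)$. The same holds for its first time derivative and its first two space derivatives in $Z$. Near $z$ we also have
\[
|t|\lesssim|u-y_p|+|x|^2,\qquad|x|\lesssim|u-y_p|+|\nabla u|.
\]
Consequently, a function that decreases rapidly in $(u-y_p)/h$ and is supported where $|x|\lesssim\sqrt h$, or where $|\nabla u|\lesssim\sqrt h$, decreases rapidly in $Z$, uniformly in $h$. The functions frozen below are of this kind. Apart from their explicit powers of $h$, they differ from their frozen versions by $O(\sqrt h\langle Z\rangle^C)$ for some $C$, and also by $O(\langle Z\rangle^{-k})$ for every $k$. The difference is therefore
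\begin{equation}\label{freeze}
O(h^{2/5})\quad\text{in }L^r(\R^3,dZ),\quad\text{for every }r\ge1.
\end{equation}

\subsection{Proof of Theorem \ref{ThmState}(iii)}

\begin{Proof}{the upper bound}
Fix $\delta>0$. For complex-valued $\beta\in C_c^\infty(\R^2)$ we have $\int\beta e^{-iP}=\int\overline G\,(-i\kappa-\Delta)\beta$, and $(-i\kappa-\Delta)C_c^\infty(\R^2)$ is dense in $L^2(\R^2)$. We can thus choose $\beta$ with
\[
\int\beta e^{-iP}=1,\qquad\|(i\kappa+\Delta)\beta\|_{L^2}^2\le(1+\delta)\|G\|_{L^2}^{-2}.
\]
In \eqref{hot} take
\[
\Gamma_j(Y,X)=\frac1\pi\re\int_0^\infty\omega\hat K_{p,j}(\omega)\,e^{i\omega(Y-P(X))}\beta(\sqrt\omega X)\,d\omega,
\]
whose integral in $X$ is $K_{p,j}(Y)$. The frozen version of $\phi_{z,j}$ is
\[
\phi_j^0=\frac{|\kappa|}\pi\re\int_0^\infty e^{i\kappa\omega t}\,\omega\sigma_p(\omega)\varphi(h_j\omega)\,\beta(\sqrt\omega x)\,d\omega .
\]
For $d=2$, the $L^2$-norm of $(\partial_t+\Delta)\phi$ is invariant under parabolic rescaling. So \eqref{freeze} gives $\|L^*\phi_{z,j}+(\partial_t+\Delta)\phi_j^0\|_{L^2}=O(h_j^{2/5})$, which is summable. Since $\omega^2\sigma_p(\omega)=c_p+O(1/\omega)$, \eqref{planch} yields
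\[
\Big\|\sum_{j=j_0}^J(\partial_t+\Delta)\phi_j^0\Big\|^2_{L^2}\le\frac{|\kappa|}\pi\|(i\kappa+\Delta)\beta\|_{L^2}^2\big(|c_p|^2\mathsf L+O(1)\big)\le(1+\delta)\frac{|c_p|^2}{\pi n_z}\mathsf L+O(1).
\]

Now let
\[
\phi=\sum_{p\in\PP}\sum_{z\in\CC(p)}\frac{\lambda(z)n_z}{\Lambda_p}\sum_{j=j_0}^J\phi_{z,j}.
\]
For each $p$ the weights sum to $1$, so by \eqref{represent} the double sum in \eqref{main} equals $\iint UL^*\phi$. Different points $z$ contribute functions with disjoint supports, and $\sum_jL^*\phi_{z,j}$ is bounded in $L^2$ outside any neighbourhood of $z$. Since $\lambda$ is continuous,
\[
\iint\frac{(L^*\phi)^2}\lambda\le(1+\delta)\mathsf L\sum_{p}\sum_{z\in\CC(p)}\frac{\lambda(z)^2n_z^2}{\Lambda_p^2}\,\frac{|c_p|^2}{\pi\lambda(z)n_z}+o(\mathsf L)=(1+\delta)\mathsf v\mathsf L+o(\mathsf L).
\]
As $Nh_J^{2s+4}=O(1)$, the Cauchy-Schwarz inequality, \eqref{main} and \eqref{criterion} give $\limsup V_N/\mathsf L\le(1+\delta)\mathsf v$. Let $\delta\to0$.
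\end{Proof}

\begin{Proof}{the lower bound}
We may assume that $\mathsf v>0$. Fix a large $M$, then a large $j_0$ depending on $M$, and take
\[
g=\sum_{p\in\PP}\Lambda_p^{-1}\sum_{j=j_0}^Jg_{p,j},\qquad U=\I[0,g].
\]
By \eqref{reduce}, \eqref{signal} and \eqref{norm},
\begin{equation}\label{numer}
\dot F[0,g]=\mathsf v\mathsf L+O(\sqrt{\mathsf L}),\qquad N^{-1}\|g\|_{C^s}^2=O(1).
\end{equation}
It remains to bound $\|U\|_\lambda$. Split each source $g_{p,j}(u)$ with the cutoff $\gamma(\nabla u/(M\sqrt{h_j}))$. By \eqref{far}, the outer parts contribute at most $C\sqrt{\mathsf L}/M$ to $\|U\|_\lambda$, with $C$ independent of $M$. The inner part is a sum of sources $S_{z,j}$ supported in $O_z$, $z\in\CC(p)$. The frozen version of $S_{z,j}$ is
\[
S_j^0=\gamma\Big(\frac{Hx}{M\sqrt{h_j}}\Big)\,\frac1\pi\re\int_0^\infty c_p\,\omega\varphi(h_j\omega)\,e^{i\omega u^0}\,d\omega .
\]
By \eqref{freeze}, $\|S_{z,j}-S_j^0\|_{L^{10/9}}\lesssim h_j^{-2}h_j^{9/5}h_j^{2/5}=h_j^{1/5}$.

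For $\nu>0$, let $G_\nu=(i\kappa-\Delta)^{-1}[e^{iP}\gamma(H\cdot/\nu)]$, which is a Schwartz function. The Fourier transform of $e^{iP}\gamma(H\cdot/\nu)$ is the convolution of that of $e^{iP}$ with an approximate identity. It converges boundedly and pointwise as $\nu\to\infty$, so $G_\nu\to G$ in $L^2$ by dominated convergence. The function
\[
W_j=\frac1\pi\re\int_0^\infty c_p\,\varphi(h_j\omega)\,e^{i\kappa\omega t}\,G_{M\sqrt{h_j\omega}}(\sqrt\omega x)\,d\omega
\]
solves $(\partial_t-\Delta)W_j=S_j^0$. It has the form $h_j^{-1}W(t/h_j,x/\sqrt{h_j})$ for a Schwartz function $W$ independent of $j$.

Choose cutoffs $\chi_z\in C_c^\infty(\XX^\circ)$ with small disjoint supports and $\chi_z=1$ near $z$. The terms involving derivatives of $\chi_z$, or the factor $1-\chi_z$, are smaller than any power of $h_j$, and $\|W_j\|_{L^{10/9}}\lesssim h_j^{4/5}$. Thus $\|L(\chi_zW_j)-S_{z,j}\|_{L^{10/9}}\lesssim h_j^{1/5}$. By \eqref{dual2}, for fixed $M$,
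\[
\Big\|L^{-1}\sum_{j=j_0}^JS_{z,j}-\chi_z\sum_{j=j_0}^JW_j\Big\|_\lambda=O(1).
\]
Since $\varphi\ge0$ and $\sum_j\varphi(h_j\omega)\le1$, \eqref{planch} gives
\[
\Big\|\sum_{j=j_0}^JW_j\Big\|_{L^2}^2\le\frac{|c_p|^2}{\pi|\kappa|}\sup_{\nu\ge M/2}\|G_\nu\|_{L^2}^2\,\big(\mathsf L+O(1)\big).
\]
This sum is bounded in $L^2$ outside any neighbourhood of $z$. Adding all contributions and using the continuity of $\lambda$, we obtain
\[
\limsup_{M\to\infty}\ \limsup_{N\to\infty}\frac{\|U\|_\lambda^2}{\mathsf L}\le\sum_{p\in\PP}\frac1{\Lambda_p^2}\sum_{z\in\CC(p)}\lambda(z)\frac{|c_p|^2n_z}\pi=\mathsf v .
\]
Together with \eqref{numer} and \eqref{defV}, this gives $\liminf V_N/\mathsf L\ge\mathsf v$, which completes the proof of Theorem~\ref{ThmState}.
\end{Proof}

\appendix
\section{Supplementary material}
\subsection{Genericity of Condition \ref{CondGen}}\label{secGen}

\begin{Prop}\label{PropGen}
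Fix $T,\tau>0$ and a smooth $f_0\in C^s(\R)$. The set of $\theta_0$ for which Condition~\ref{CondGen} holds is residual in $C^\infty(\Om)$.
\end{Prop}

\begin{Proof}{Proposition \ref{PropGen}}
Let $\mathsf j(z)=(u,\nabla u,\nabla^2u)(z)$. We first show that the derivative of $\theta_0\mapsto(\mathsf j(z),\mathsf j(z'))$ is onto for distinct points $z=(t,x)$ and $z'=(t',x')$ of $\overline\XX$, where $t\le t'$. A linear form annihilating its range is a pair of distributions $D,D'$, supported at $x,x'$, with $\ps D{U(t)}+\ps{D'}{U(t')}=0$ for all $U=\I[v_0,0]$ with $v_0$ smooth.

Let $\mathsf S(t_1,t_2)$ be the solution operator of $L^*\phi=0$ from time $t_2$ down to time $t_1$. It is smoothing for $t_1<t_2$, and it is injective on distributions by backward uniqueness and weak continuity in time. The relation above reads $\mathsf S(0,t)(D+\mathsf S(t,t')D')=0$, so $D+\mathsf S(t,t')D'=0$. If $t<t'$, the second term is smooth, which forces $D=0$ and then $D'=0$. If $t=t'$, the two supports are disjoint and the same conclusion holds.

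Apply the parametric transversality theorem (\citet{Hi76}, Chapter~3) on a countable family of compact sets. For $\theta_0$ in a residual set, the map $\mathsf j$ and the map $(z,z')\mapsto(\mathsf j(z),\mathsf j(z'))$ off the diagonal are then transverse to any prescribed finite family of submanifolds. The same holds when $z$ or $z'$ is restricted to one of the times $0,\tau,T$.

Since $\partial_tu=\Delta u+f_0(u)$, the turning points are the preimage under $\mathsf j$ of a submanifold of codimension $d+1$, and transversality means that the Hessian in $(t,x)$ is invertible there. The critical points with $\det\nabla^2u=0$ are the preimage of finitely many submanifolds of codimension at least $d+1$. Neither kind of point can occur on the three time slices, which have dimension $d$. This proves (a).

Each type of exceptional point is thus defined by at least as many independent equations as there are variables, and on each of the corresponding submanifolds the value $u$ is a free coordinate. For a pair of distinct exceptional points, the equation $u(z)=u(z')$ raises the codimension by one. By transversality no such pair exists, which proves (b).
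\end{Proof}

\end{document}
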